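# Constraint Qualifications and Exactness Thresholds for Random Linear Bilevel Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear bilevel programming problems with $n$ leader variables, $m$ follower variables and random constraints. Put $N=n+m$. The high point is the solution of the linear program in which the follower's optimality is ignored. First let the constraint data be independent standard Gaussian variables, with no upper-level constraints, and condition on the existence of the high point. We prove that it solves the bilevel problem with probability
$$\operatorname{erf}\Big(\frac{\pi n^{3/2}}{\sqrt6\,\kappa N}\Big)+o(1)\qquad(n\to\infty),$$
uniformly in $m$, the number of constraints and the objectives, where $\kappa\in[0,1]$ measures the conflict between the objectives. If $n/N^{2/3}\to\infty$, then with probability tending to one a single linear program solves the problem for every follower objective, and the lower-level Mangasarian–Fromovitz constraint qualification fails at the optimal solution. This conclusion extends to atomless symmetric subgaussian data when $n/N$ is bounded away from zero. Next let there be about $\delta N$ Gaussian constraints with unit right-hand sides, where $\delta>2$, and let the leader's objective be uniformly random. Here upper-level constraints are allowed and there is no conditioning. We find a sharp threshold for $n/N$. Above it the same conclusion holds, and below it the relaxation has a gap bounded away from zero.

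*Key words:* bilevel programming; constraint qualifications; high-point relaxation; average-case analysis; phase transition

*MSC subject classification:* Primary: 90C26, 90C46; secondary: 90C05, 60D05

---

**1. Introduction.** The subject of this paper is the bilevel programming problem
$$\begin{aligned}(\mathrm{BLPP})\quad \min_{z=(x,y)}\ & c^\top z\\ \text{s.t.}\ & y\in S(x),\\ & a_i^\top z\le b_i\quad i=p+1,\dots,p+q,\end{aligned}$$
in which $x\in R^n$, $y\in R^m$, $c=(c_x,c_y)\neq0$, and $S(x)$ consists of the minimizers of the follower's problem
$$(\mathrm P_x)\quad \min_y\ f(x,y)\quad\text{s.t.}\quad y\in Y(x):=\{y\colon a_i^\top(x,y)\le b_i,\ i=1,\dots,p\}.$$
Unless we speak of an arbitrary $f$, we take $f(x,y)=d^\top y$ with $d\ne0$. We write $N=n+m$, assume that $n,m\ge1$ and $p+q\ge N$, and let $A$ be the matrix with rows $a_i^\top$. Replacing $S(x)$ by $Y(x)$ gives the *high-point relaxation*
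$$(\mathrm{HP})\quad \min\ c^\top z\quad\text{s.t.}\quad Az\le b.$$
Its solution $\bar z=(\bar x,\bar y)$ is the *high point*. The relaxation is *exact* if $\bar y\in S(\bar x)$, in which case $\bar z$ solves (BLPP).

Optimality conditions based on the follower's value function, beginning with Ye and Zhu [21], commonly assume the Mangasarian–Fromovitz constraint qualification (MFCQ) for the lower level, in order to make that function Lipschitz. Ye [20] removed this assumption by working with lower-level Fritz John multipliers. Her paper leads to a quantitative question: how often does the lower-level MFCQ fail at an optimal solution?

Genericity theory does not settle this question. Still [17] treats generic linear bilevel problems, Jongen and Shikhman [13] describe the generic feasible set for $n=1$, and Jiang et al. [12] compare lower-level regularity at every $x$ and at almost every $x$. Results of this kind identify the configurations that persist under perturbation, but not the frequency with which the leader chooses them. A related question concerns complexity. Linear bilevel programming is NP-hard (Jeroslow [11], Hansen et al. [10]), and we know of no average-case theory for it comparable to that of the simplex method.

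The aim of this paper is to study both questions in the two classical models of random linear programming.

- **(M1)** The *sign-invariant model* (Adler and Berenguer [1], Adler et al. [2]), with independent entries. Here $q=0$, the entries of $A$ and $b$ have a common atomless symmetric law, and $c,d$ are deterministic. Probabilities are conditional on the solvability of (HP).
- **(M2)** The *rotation-invariant model* (Borgwardt [7]), with Gaussian rows. Here $A$ is standard Gaussian, $b=\mathbf 1$, $c$ is an independent uniform unit vector, and $d$ is deterministic. There is no conditioning.

For Gaussian data in (M1), Theorem 3.1 gives the limiting probability of exactness, and that of the failure of the MFCQ at the high point. In particular, if $n/N^{2/3}\to\infty$, then with probability tending to one the leader's optimal decision leaves the follower exactly one feasible point. A vanishing fraction of the variables thus gives the leader complete control. One linear program then solves (BLPP), and the degenerate case admitted in [20] is the typical one. Corollary 3.1 deduces a subexponential high-probability bound for solving these Gaussian instances, for every division of the variables. Theorem 3.2 proves complete control for subgaussian data in (M1) when $n/N$ is bounded away from zero. For (M2), with proportional dimensions and $(p+q)/N\to\delta>2$, Theorem 4.1 gives a sharp threshold between complete control and a nonvanishing relaxation gap.

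Our main tool is the comparison inequality of Gordon [9], applied to primal and dual problems as in Stojnic [18] and Thrampoulidis et al. [19]. Thresholds for the intersection of a given cone with a random subspace are well understood (Amelunxen et al. [3]). The cone here is selected by optimization, and this selection is responsible for the exponent $2/3$: for $N$ independent Gaussian active rows, the formula of Wendel [22] would put the threshold at $n=m$. The closest question that we know of is that of Friedlander et al. [8], who ask when regularization preserves the solution of a linear program with a fixed polytope and a random cost.

**2. The high point and the lower-level MFCQ.** We write $|\cdot|$ for the Euclidean norm and $x_+$ for the componentwise positive part. "With high probability" (w.h.p.) means with probability tending to one.

In both models the data are almost surely in general position, and we assume this throughout. Thus any $N$ rows of $A$ are linearly independent, no $N-1$ of them span $c$, and no point makes $N+1$ constraints active. Likewise the $y$-parts of any $m$ rows are linearly independent, and no $m-1$ of them span a given $d\ne0$.

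If (HP) is solvable, its solution $\bar z$ is therefore unique, and its active set $I$ has $N$ elements. The matrix $M$ of the active rows is invertible, and the multiplier vector
$$\lambda=-M^{-\top}c$$
is strictly positive. Let $I_1=I\cap\{1,\dots,p\}$, and let $B$ consist of the $y$-parts of the rows in $I_1$.

**Lemma 2.1.** *Suppose that* (HP) *is solvable. The following are equivalent:*

(i) *the MFCQ for* $(\mathrm P_{\bar x})$ *fails at $\bar y$, that is, no $w$ satisfies $Bw<0$;*

(ii) *$B^\top\gamma=0$ for some nonzero $\gamma\ge0$;*

(iii) *$Y(\bar x)=\{\bar y\}$.*

*When they hold, $\bar z$ is the unique solution of* (BLPP) *for every real-valued $f$, and $Y(x)=\varnothing$ for some $x$ arbitrarily close to $\bar x$.*

*Proof.* Gordan's theorem gives the equivalence of (i) and (ii), and (iii) clearly implies (i). Assume (ii). By general position, $\gamma$ has at least $m+1$ positive entries. If $Bw\le0$, then $\gamma^\top Bw=0$ forces the corresponding entries of $Bw$ to vanish, so $w=0$. This proves (iii), and hence the assertion about (BLPP). Finally, $\sum_{i\in I_1}\gamma_ia_i=(\xi,0)$ with $\xi\ne0$, because $M$ is invertible. Thus $Y(x)=\varnothing$ whenever $\xi^\top(x-\bar x)>0$. □

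**Definition 2.1.** The follower is *frozen* if (HP) is solvable and the conditions of Lemma 2.1 hold.

**Remark 2.1.** When the follower is frozen, the lower-level value function is not finite on any neighborhood of $\bar x$. The KKT system of Ye [20, (7)–(9)] nevertheless holds. One takes the abnormal Fritz John multiplier $(0,\gamma/\|\gamma\|_1)$ for the lower level and the entries of $\lambda$ as the remaining multipliers.

For $d\in R^m$, now allowing $d=0$, let $\mathcal E(d)$ be the event that (HP) is solvable and
$$-B^\top\gamma\in R_+d\quad\text{for some nonzero }\gamma\ge0 .$$
Then $\mathcal E(0)$ is the event that the follower is frozen. For $d\ne0$, linear programming duality and Lemma 2.1 show that $\mathcal E(d)$ is the event that (HP) is exact.

We recall Gordon's inequality in the form that we need.

**Proposition 2.1.** *Let $\mathcal U,\mathcal V$ be compact metric spaces, and let $i\mapsto u_i\in R^k$, $j\mapsto v_j\in R^l$ and $\phi\colon\mathcal U\times\mathcal V\to R$ be continuous. Let $G\in R^{l\times k}$, $g\in R^k$ and $h\in R^l$ be independent and standard Gaussian. Then*
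$$\Pr\Big(\min_{i\in\mathcal U}\max_{j\in\mathcal V}\,[v_j^\top Gu_i+\phi(i,j)]\le0\Big)\le2\Pr\Big(\min_{i\in\mathcal U}\max_{j\in\mathcal V}\,[\,|u_i|h^\top v_j+|v_j|g^\top u_i+\phi(i,j)]\le0\Big).$$

This follows from [9] by adding $|u_i||v_j|Z$ to the first process, with $Z$ an independent standard normal variable, and conditioning on $Z\le0$; see also [19]. By transposition, either factor may carry the minimum. We call the min-max on the right the *auxiliary value*.

**3. Exactness in the sign-invariant model.** In this section we work in (M1) and normalize $|c|=1$. We first identify the law of the optimal basis by the usual sign argument [1].

**Lemma 3.1.** *Problem* (HP) *is solvable with probability $\binom pN2^{-p}$. Given that it is solvable, $M$ has the law of an $N\times N$ matrix $M'$ with independent entries of the given law, conditioned on $\lambda':=-M'^{-\top}c>0$. This is also the law of $\operatorname{diag}(\operatorname{sign}\lambda')M'$.*

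*Proof.* A given set of $N$ rows is optimal exactly when its multipliers are positive and its vertex satisfies the other constraints. Given these rows and their right-hand sides, the second event has probability $2^{N-p}$ by symmetry. Reversing the sign of a row of $M'$ reverses the sign of its multiplier and leaves the others unchanged. Hence all $2^N$ sign patterns are equally likely, and the assertions follow. □

For $1\le j<N$, let $o_0,\dots,o_j$ be a uniformly distributed orthonormal frame in $R^N$, conditioned on $o_0>0$. Define
$$\Theta_j:=\sup\Big\{w_j\colon w\in R^j,\ o_0+\sum_{i=1}^jw_io_i\ge0\Big\}.$$
Since $o_1,\dots,o_j$ are exchangeable, $\Theta_j$ is stochastically nondecreasing in $j$.

**Proposition 3.1.** *If $j\to\infty$ and $j/N\to0$, then $N\Theta_j/j\to\pi/\sqrt3$ in probability.*

*Proof.* Let $\omega\in R^N$ consist of the absolute values of independent standard normal variables, and let $G$ be an independent standard Gaussian $N\times j$ matrix. Put $\sigma=j/N$ and
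$$\mathcal Z=\{u\in R^j\colon\omega+Gu\ge0\}.$$
This set is convex and contains $0$. For an independent standard Gaussian $h\in R^N$ and $t>0$, let
$$D(t)=\frac1j\Big|\Big(h-\frac{\omega}{t\sigma}\Big)_+\Big|^2 .$$
The density of $\omega_1$ is largest at $0$, where it equals $\sqrt{2/\pi}$. By dominated convergence,
$$\mathrm E\,D(t)\to t\sqrt{2/\pi}\int_0^\infty \mathrm E(h_1-r)_+^2\,dr=\frac{2t}{3\pi}.$$
The same calculation for fourth powers gives $\operatorname{Var}D(t)=O(1/j)$. Since $D$ is monotone,
$$D(t)\to\frac{2t}{3\pi}\quad\text{in probability, uniformly on compact subsets of }(0,\infty).\tag{1}$$

Fix $s\in(\pi/\sqrt3,2\pi)$ and let
$$\mathcal U=\{u\colon|u|=2\pi\sigma\}\cup\{u\colon|u|\le2\pi\sigma,\ u_j\ge s\sigma\}.$$
If $\mathcal Z$ meets $\mathcal U$, then $\min_{u\in\mathcal U}\max_v[-v^\top(\omega+Gu)]\le0$, where $v$ ranges over the nonnegative unit vectors. Apply Proposition 2.1. At a point $u$ with $|u|=t\sigma$ and $D(t)>0$, the auxiliary maximum divided by $|u|\sqrt j$ is at least
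$$\sqrt{D(t)}-\frac{|g|}{\sqrt j}\sqrt{1-\frac{u_j^2}{|u|^2}}-\frac{|g_j|}{\sqrt j}.$$
On the first part of $\mathcal U$ this is at least $\sqrt{4/3}-1-o(1)$ w.h.p. On the second part it is also uniformly positive w.h.p., since the arithmetic-geometric mean inequality gives
$$\frac{2t}{3\pi}+\frac{s^2}{t^2}\ge\Big(\frac{3s^2}{\pi^2}\Big)^{1/3}>1 .$$
By convexity, w.h.p. every $u\in\mathcal Z$ satisfies $|u|<2\pi\sigma$ and $u_j<s\sigma$.

Now fix $s\in(0,\pi/\sqrt3)$. Write $G=[G',G_j]$, and put $\beta=\omega+s\sigma G_j$ and $r=\sigma\sqrt{\pi^2-s^2}$. Suppose that no $u\in\mathcal Z$ has $u_j=s\sigma$. By separation, some nonnegative unit vector $v$ satisfies $\max_{|u'|\le r}v^\top(\beta+G'u')<0$. Apply Proposition 2.1 with the minimum over $v$. The choice $u'=rg/|g|$ shows that the auxiliary value is at least
$$r|g|-|(-\beta-rh)_+| .$$
The vector $s\sigma G_j+rh$ has independent normal entries of variance $\pi^2\sigma^2$. By (1), the last expression divided by $\pi\sigma\sqrt j$ tends to $\sqrt{1-s^2/\pi^2}-\sqrt{2/3}>0$. We have proved that
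$$\sigma^{-1}\max_{u\in\mathcal Z}u_j\to\pi/\sqrt3\quad\text{in probability}.$$

Finally, construct the frame by applying the Gram–Schmidt process to $\omega$ and the columns of $G$. If $\mathcal Z$ is bounded, then $t\omega+Gu\ge0$ and $t\le0$ imply $u=0$ and $t=0$. Every nonzero nonnegative vector in the span of the frame is then a positive multiple of $\omega+Gu$ with $u\in\mathcal Z$. Hence
$$\Theta_j=\max_{u\in\mathcal Z}\frac{(o_j^\top G_j)\,u_j}{|\omega|+o_0^\top Gu}.$$
Here $(o_j^\top G_j)^2$ is $\chi^2_{N-j}$ distributed, $|\omega|^2$ is $\chi_N^2$ distributed, and $|G^\top o_0|^2$ is $\chi^2_j$ distributed. Since $|u|<2\pi\sigma$, the result follows. □

After rescaling, $\mathcal Z$ approximates the zero cell of a Poisson hyperplane tessellation. The constant $\pi/\sqrt3$ is consistent with the asymptotic formula $\sqrt{2\pi/3}\,j^{3/2}$ of Kabluchko [14] for the expected number of facets of that cell.

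We measure the conflict between the two objectives by
$$\kappa(d):=\min_{t\ge0}\frac{|c_y-td|}{|c|}\in[0,1].$$
Thus $\kappa(d)\le\kappa(0)=|c_y|/|c|$, with equality when $c_y^\top d\le0$.

**Theorem 3.1.** *In model* (M1) *with standard Gaussian entries, as $n\to\infty$,*
$$\sup_{m\ge1,\ p\ge N,\ c\ne0,\ d\in R^m}\ \Big|\Pr\big(\mathcal E(d)\mid(\mathrm{HP})\text{ is solvable}\big)-\operatorname{erf}\Big(\frac{\pi n^{3/2}}{\sqrt6\,\kappa(d)N}\Big)\Big|\to0,$$
*where the second term is read as $1$ if $\kappa(d)=0$. In particular, if $n/N^{2/3}\to\infty$, then w.h.p. the high point is the unique solution of* (BLPP) *for every $f$, and the lower-level MFCQ fails at this solution.*

*Proof.* Put $\kappa=\kappa(d)$, $C=R^n\times R_+d$ and $T=-M^{-\top}$. Then $\lambda=Tc$, and $\mathcal E(d)$ says that the cone $TC$ contains a nonzero nonnegative vector. If $\kappa=0$, then $c\in C$ and $\lambda$ is such a vector. Assume that $\kappa>0$.

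For an unconditioned Gaussian matrix $M$, the polar decomposition $T=OR$ has a Haar orthogonal factor $O$ independent of $R$. The event $Tc>0$ has probability $2^{-N}$ for each value of $R$. By Lemma 3.1, our conditioning therefore leaves the law of $R$ unchanged. It only conditions $O$ on $O\ell>0$, where $\ell=Rc/|Rc|$.

*Step 1: the angle between $\ell$ and $RC$.* This angle depends only on $R$, so we may compute its law with $M$ unconditioned. For a standard Gaussian $N\times k$ matrix $X$ and a fixed unit vector $w$, the variable $1/w^\top(X^\top X)^{-1}w$ is $\chi^2_{N-k+1}$ distributed. Indeed, after a rotation it is the squared distance from one column to the span of the others. In particular, $1/|Tc|$ is the absolute value $|Z|$ of a standard normal variable.

We have $T(R^n\times\{0\})=\ker B^\top$ and $B^\top Tw=-w_y$. Consequently
$$\operatorname{dist}(Tc,TC)^2=\min_{t\ge0}\,(c_y-td)^\top(B^\top B)^{-1}(c_y-td).$$
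For each fixed unit $w$, the $\chi^2_{n+1}$ law gives $n\,w^\top(B^\top B)^{-1}w\to1$ in probability. By polarization, this holds uniformly over unit vectors in the span of $c_y$ and $d$. The angle is therefore acute w.h.p., and its tangent $\theta$ satisfies
$$\frac{\sqrt n\,\theta}{\kappa|Z|}\to1\quad\text{in probability}.\tag{2}$$

*Step 2: reduction to Proposition 3.1.* Fix $R$ such that the angle is acute, and set
$$K=\{w\perp\ell\colon\ell+w\in RC\}.$$
Every nonzero nonnegative vector has positive inner product with $O\ell$. Thus $\mathcal E(d)$ occurs exactly when $O(\ell+w)\ge0$ for some $w\in K$.

The set $K$ is closed and convex, and its point nearest to $0$ is $\theta\nu$ for some unit vector $\nu$. It lies in the half-space $\nu^\top w\ge\theta$ and in a subspace of $\ell^\perp$ of dimension at most $n+1$. On the other hand, $RC$ is invariant under translation by an $n$-dimensional subspace. Hence $K\supseteq\theta\nu+K_0$ for some $(n-1)$-dimensional subspace $K_0\subseteq\ell^\perp$, and $K_0\perp\nu$ by minimality. These two inclusions give
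$$\Pr(\Theta_n>\theta)\le\Pr(\mathcal E(d)\mid R)\le\Pr(\Theta_{n+1}\ge\theta),\tag{3}$$
where $\theta$ is held fixed and the upper bound requires $m\ge2$.

*Step 3: passage to the limit.* It suffices to consider sequences of parameters along which $n\to\infty$, $n/N$ converges, and $\pi n^{3/2}/(\sqrt3\,\kappa N)\to\zeta\in[0,\infty]$. If $n/N\to0$, then (2), (3) and Proposition 3.1 show that the probability tends to $\Pr(|Z|\le\zeta)=\operatorname{erf}(\zeta/\sqrt2)$, as claimed.

If $n/N$ has a positive limit, then $\zeta=\infty$. In this case $\Theta_n$ stochastically dominates $\Theta_j$ with $j=\lfloor N^{3/4}\rfloor$. The latter is of order $N^{-1/4}$, whereas $\theta$ is of order at most $N^{-1/2}$. So the probability tends to one.

The last assertion follows from the case $d=0$ and Lemma 2.1. □

When $n$ is too small for Theorem 3.1 to give exactness, the feasible region has relatively few vertices. This yields a bound for all dimensions.

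**Corollary 3.1.** *In model* (M1) *with standard Gaussian entries, there is an algorithm that almost surely solves* (BLPP) *or detects its infeasibility, and has the following property. With probability tending to one as $N\to\infty$, uniformly in $n,m,p,c$ and $d\neq0$, it solves at most $\exp(N^{2/3}\log^2N)$ linear programs. Each has at most $N$ variables and $p$ constraints, and the additional arithmetic work per program is polynomial in $p$.*

*Proof.* Solve (HP) and then $(\mathrm P_{\bar x})$. Stop if $\bar y\in S(\bar x)$. If $(\mathrm P_{\bar x})$ is unbounded, then so is every feasible $(\mathrm P_x)$, and (BLPP) is infeasible.

Otherwise $S(x)\neq\varnothing$ on the convex set $\{x\colon Y(x)\ne\varnothing\}$. The map $S$ is single-valued, because every lower-level multiplier has at least $m$ positive entries. By complementary slackness its graph is a union of faces of the pointed polyhedron $\{Az\le b\}$. Hence $S$ is continuous and its graph is connected (compare Bard [6]). Intersecting faces share a vertex, so the feasible vertices form a connected subgraph of the edge graph of the polyhedron. One of them is optimal, since $c^\top z$ is bounded below.

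Find a vertex of the smallest face containing $(\bar x,S(\bar x))$, and enumerate this subgraph by pivoting. Each vertex has at most $N$ neighbors, and each neighbor is tested by one linear program.

Let $n_0=N^{2/3}\log N$. If $n\ge n_0$, then w.h.p. no enumeration is needed, by Theorem 3.1. Suppose that $n<n_0$. By Wendel's theorem [22], the origin lies in the convex hull of $N+1$ independent standard Gaussian vectors in $R^m$ with probability $2^{-N}\sum_{k\le n}\binom Nk$. By rotation invariance and general position, this is also the probability that $-d$ lies in the cone generated by $N$ such vectors. The unconditional expected number of feasible vertices is therefore $\binom pN2^{-p}\sum_{k\le n}\binom Nk$. By Lemma 3.1, the conditional expectation is at most
$$\sum_{k\le n}\binom Nk\le\Big(\frac{eN}{n_0}\Big)^{n_0}=\exp\big((\tfrac13+o(1))N^{2/3}\log^2N\big).$$
Markov's inequality completes the proof. □

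We next drop the Gaussian assumption. We use three facts about matrices whose entries are independent copies of a centered subgaussian variable of variance one. The constants depend only on its law.

- **(F1)** If the matrix is $l\times k$ with $l\ge k$, its smallest singular value is at most $t(\sqrt l-\sqrt{k-1})$ with probability at most $(C_0t)^{l-k+1}+e^{-c_0l}$ (Rudelson and Vershynin [15, Theorem 1.1]).
- **(F2)** An $N\times N$ matrix has operator norm at most $C_1\sqrt N$ w.h.p. (see [15]).
- **(F3)** For an $N\times N$ matrix $X$ and deterministic unit vectors $c$, the spectral measure of $X^\top X/N$ at $c$ converges weakly, in probability, to the law with density $(2\pi)^{-1}\sqrt{(4-t)/t}$ on $(0,4)$ (Bai et al. [4, Theorem 1]).

**Theorem 3.2.** *In model* (M1)*, let the entries have a fixed atomless symmetric subgaussian law, and let $\varepsilon\in(0,1)$. If $N\to\infty$ and $n\ge\varepsilon N$, then the follower is frozen w.h.p., uniformly in $p\ge N$ and $c\ne0$.*

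*Proof.* Normalize the variance to one. Take $M'$ and $\lambda'$ from Lemma 3.1, and let $B'$ consist of the $y$-columns of $M'$. If the follower is not frozen, there is a unit vector $w$ such that all the products $\lambda_i'(B'w)_i$ are negative. Then
$$\sum_i|\lambda'_i|\,|(B'w)_i|=|\lambda'^\top B'w|=|c_y^\top w|\le1.\tag{4}$$
We show that w.h.p. no unit vector satisfies (4).

Let $k=\lceil\eta N\rceil$, where $0<\eta<\varepsilon/8$ is so small that $\binom N{2k}\le e^{c_0N/4}$ for large $N$. Apply (F1) to $M'^\top$ with any $k$ columns deleted, and to $B'$ with any $2k$ rows deleted. In both cases the exponent in (F1) is at least $\eta N$, and at least $N/2$ rows remain. Choose $t$ with $(C_0t)^\eta<1/2$. A union bound gives $c_1>0$ such that w.h.p. all these matrices have smallest singular value at least $c_1\sqrt N$.

The function $1/t$ is not integrable against the law in (F3). Hence
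$$N|\lambda'|^2=c^\top(M'^\top M'/N)^{-1}c\to\infty\quad\text{in probability}.$$
We now use the delocalization argument of Rudelson and Vershynin [16]. Let $J$ index the $k$ smallest numbers $|\lambda_i'|$, and let $\mu$ be the largest of these. The remaining part of $\lambda'$ has norm at least $|\lambda'|/2$. Since $|M'^\top\lambda'|=1$, (F2) gives
$$\tfrac12c_1\sqrt N\,|\lambda'|\le1+C_1\sqrt{Nk}\,\mu .$$
Therefore $N\mu\to\infty$ in probability.

For a unit vector $w$, let $J'$ index the $k$ largest numbers $|(B'w)_i|$. The others are at most $C_1/\sqrt\eta$. The squares of those outside $J\cup J'$ sum to at least $c_1^2N$. The left side of (4) is thus at least $c_1^2\sqrt\eta\,N\mu/C_1$, which tends to infinity. □

**4. A sharp threshold in the rotation-invariant model.** The event on which (M1) is conditioned is exponentially unlikely when $p/N$ stays away from $2$. We now show that the follower can also be frozen in a model without conditioning. Throughout this section we work in (M2), with $N\to\infty$ and
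$$\frac nN\to\rho\in(0,1),\qquad\frac{p+q}N\to\delta\in(2,\infty),\qquad\frac p{p+q}\to\vartheta\in(0,1].\tag{5}$$

Let $Z$ be standard normal, and define $\tau>0$ by $\Pr(Z>\tau)=1/\delta$. Let $\Omega$ have the law of $Z-\tau$ given $Z>\tau$, and let $H$ be an independent standard normal variable. Integration by parts gives $\mathrm E\,Z(Z-t)_+=\Pr(Z>t)$, so $\mathrm E\,\Omega^2+\tau\mathrm E\,\Omega=1$. We put
$$s=(\mathrm E\,\Omega^2)^{1/2}\in(0,1),\qquad v_*=\frac{\sqrt{1-s^2}}\tau,$$
so that $\mathrm E\,\Omega=\tau v_*^2$.

**Definition 4.1.** For $0<\rho\le1$, let
$$Q_\rho(\Gamma)=\frac{\mathrm E\,\Gamma^2}{\vartheta}-(\mathrm E\,\Omega\Gamma)^2+\frac{\tau^2}\rho(\mathrm E\,\Gamma)^2,\qquad\Lambda(\rho)=\sup_\Gamma\frac{(\mathrm E\,H\Gamma)^2}{Q_\rho(\Gamma)},$$
where $\Gamma$ ranges over the nonzero, nonnegative, square-integrable functions of $(\Omega,H)$.

**Lemma 4.1.** *The equation $\rho+\Lambda(\rho)=1$ has a unique solution $\rho_*=\rho_*(\delta,\vartheta)$, and $0<\rho_*<1$. Moreover, $\rho_*(\delta,\vartheta)\to1$ as $\delta\to\infty$, and $\rho_*(\delta,1)\to0$ as $\delta\downarrow2$.*

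*Proof.* We have $Q_\rho(\Gamma)\ge(1-s^2)\mathrm E\,\Gamma^2+\tau^2(\mathrm E\,\Gamma)^2/\rho$. Since $|H|\le t+(|H|-t)_+$, the Cauchy–Schwarz inequality gives
$$0<\Lambda(\rho)\le\frac{\rho t^2}{\tau^2}+\frac{\mathrm E(|H|-t)_+^2}{1-s^2}\qquad(t>0).\tag{6}$$
The function $\Lambda$ is nondecreasing and $\Lambda(\rho)/\rho$ is nonincreasing, so $\Lambda$ is continuous. By (6), it tends to $0$ as $\rho\downarrow0$. This proves the first assertion.

As $\delta\to\infty$ we have $\tau\to\infty$ and $s\to0$, so (6) gives $\Lambda(1)\to0$. For the last assertion, test with $\Gamma=(\Omega+\varepsilon H)_+$. In the limiting case $\tau=0$, $\vartheta=1$, the form $Q_\rho(\Gamma)$ is the squared $L^2$ distance from $\Gamma$ to the line spanned by $\Omega$. Also $\mathrm E(\Gamma-\Omega-\varepsilon H)^2=O(\varepsilon^3)$, so the quotient tends to $1$ as $\varepsilon\downarrow0$. Hence $\liminf_{\delta\downarrow2}\Lambda(\rho)\ge1$ for each fixed $\rho$. □

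By rotation invariance we may take $c=-e_1$, provided that the follower's space $\{0\}\times R^m$ is replaced by a uniformly random $m$-dimensional subspace $L$, independent of $A$. The direction of $d$ is then uniform in $L$, and $L'=L\cap d^\perp$ is a uniformly random subspace of dimension $m-1$. We extend $\lambda$ by zero to $R^{p+q}$ and put
$$\omega=\sqrt N\,s\,\lambda/|\lambda|.$$
Let $W_2$ denote the quadratic Wasserstein distance.

The optimal value of this random linear program was studied by Bakhshi et al. [5] and determined in the proportional regime by Stojnic [18]. We also need information on its solutions and multipliers, so we give a proof.

**Proposition 4.1.** *Under* (5)*, problem* (HP) *is solvable w.h.p., and the following hold.*

(i) *$c^\top\bar z\to-v_*$ and $|\bar z|\to1/\tau$ in probability.*

(ii) *The empirical laws of $(\omega_i)_{i\in I}$ and $(\omega_i)_{i\in I_1}$ converge in $W_2$ to the law of $\Omega$, and $|I_1|/N\to\vartheta$, in probability.*

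(iii) *For each $\varepsilon_1>0$ there is $\varepsilon>0$ such that w.h.p. every $z$ with $Az\le\mathbf 1$ and $c^\top z\le-v_*+\varepsilon$ satisfies $|z-\bar z|\le\varepsilon_1$.*

*Proof.* Put $\varphi(t)=\delta\,\mathrm E(Z-t)_+^2$. Apply Proposition 2.1 to $v^\top(Au-t\mathbf 1)$. Maximize over nonnegative unit vectors $v$, and minimize over the pairs $(u,t)$ with
$$|u|=1,\qquad0\le t\le2/v_*,\qquad\sqrt{\varphi(t)}\ge\sqrt{1-u_1^2}+\varepsilon .$$
The auxiliary maximum is w.h.p. at least $|(h-t\mathbf 1)_+|-|g|\sqrt{1-u_1^2}-|g_1|$. This is uniformly positive w.h.p., because $|(h-t\mathbf 1)_+|^2/N\to\varphi(t)$ uniformly in $t$. Since $\varepsilon>0$ is arbitrary, w.h.p.
$$u_1^2\le1-\varphi(t)+o(1)\quad\text{whenever }|u|=1,\ 0\le t\le2/v_*,\ Au\le t\mathbf 1.\tag{7}$$
As $\varphi(0)=\delta/2>1$, the feasible set of (HP) lies w.h.p. in a fixed ball. It contains $0$, so (HP) is solvable.

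Let $\Psi(t)=(1-\varphi(t))/t^2$. By (7), every feasible $z$ with $z_1\ge v_*/2$ satisfies $z_1^2\le\Psi(1/|z|)+o(1)$. Since
$$\Psi'(t)=2\big(\delta\Pr(Z>t)-1\big)/t^3,$$
the function $\Psi$ has the unique maximizer $\tau$, with $\Psi(\tau)=v_*^2$. Hence $\bar z_1\le v_*+o(1)$ w.h.p. Moreover, for each $\varepsilon'>0$ there is $\varepsilon>0$ such that w.h.p.
$$Az\le\mathbf 1,\quad z_1\ge v_*-\varepsilon\quad\Longrightarrow\quad\big||z|-1/\tau\big|\le\varepsilon'.\tag{8}$$

We turn to the dual problem. Write $A=[a,A']$, where $a$ is the first column. We have $A^\top\lambda=e_1$ and $\mathbf 1^\top\lambda=\bar z_1$. So the unit vector $\mu=\lambda/|\lambda|\ge0$ satisfies
$$A'^\top\mu=0,\qquad a^\top\mu>0,\qquad\mathbf 1^\top\mu=\bar z_1\,a^\top\mu .$$
Let $\mathcal K$ be a compact set of nonnegative unit vectors that depends only on $a$. By Proposition 2.1, the probability that $\mathcal K$ meets $\ker A'^\top$ is at most twice the probability that some $\mu\in\mathcal K$ has $h^\top\mu\ge|g|$. Here $g\in R^{N-1}$ and $h\in R^{p+q}$.

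Put $\xi=(\tau v_*a+sh-\tau\mathbf 1)_+$. Its entries are independent copies of $(Z-\tau)_+$, so $|\xi|/\sqrt N\to s$. Every $\mu\ge0$ with $h^\top\mu\ge|g|$ satisfies
$$\xi^\top\mu\ge s|g|+\tau(v_*a^\top\mu-\mathbf 1^\top\mu).\tag{9}$$

First let $\mathcal K$ consist of those $\mu$ for which $\mathbf 1^\top\mu\le(v_*+\varepsilon)a^\top\mu$ and the empirical law of $\sqrt Ns\mu$ is at $W_2$ distance at least $\varepsilon'$ from the law of $(Z-\tau)_+$. For such $\mu$, (9) would give
$$|\sqrt Ns\mu-\xi|^2\le\big(2s\tau\varepsilon\sqrt\delta+o(1)\big)N .$$
This is impossible w.h.p. if $\varepsilon$ is small relative to $\varepsilon'$. Thus the empirical law of all the entries of $\omega$ converges to that of $(Z-\tau)_+$. Removing the $p+q-N$ zero entries proves (ii) for $I$. The rows of $A$ are exchangeable, so the lower-level rows form a uniform sample of size $p$. This gives the rest of (ii).

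In particular, the optimal $\mu$ satisfies $\mathbf 1^\top\mu\ge c_2\sqrt N$ w.h.p. for some $c_2>0$. Now take $0<\varepsilon<v_*$ and define $\mathcal K$ by
$$c_2\sqrt N\le\mathbf 1^\top\mu\le(v_*-\varepsilon)a^\top\mu .$$
Then (9) would give $|\xi|\ge s|g|+\tau\varepsilon c_2\sqrt N/v_*$, which fails w.h.p. Hence $\bar z_1\to v_*$, and (8) completes the proof of (i).

Finally, apply (8) to $z$, $\bar z$ and their midpoint. For $\varepsilon'<1/\tau$, the parallelogram identity gives $|z-\bar z|^2\le16\varepsilon'/\tau$. This proves (iii). □

We next describe the randomness that remains once the primal and dual solutions are known. Let $P_w$ be the orthogonal projection onto $w^\perp$, and put
$$u=\frac{\bar z}{|\bar z|},\qquad e=-\frac{P_uc}{|P_uc|},\qquad A_0=(Au)u^\top+\frac{|P_uc|}{|\lambda|^2}\,\lambda e^\top .$$
The matrix $A_0$ is determined by $\mathcal D=(I,\lambda,\bar z,Au,L,d)$.

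**Lemma 4.2.** *Let $G$ be an independent standard Gaussian matrix of the size of $A$. On the event that* (HP) *is solvable, every Borel set $\mathcal A$ of matrices, possibly depending on $\mathcal D$, satisfies*
$$\Pr(A\in\mathcal A\mid\mathcal D)\le N\,\Pr(A_0+P_\lambda GP_u\in\mathcal A\mid\mathcal D)^{1/2}.$$

*Proof.* Given $I$ and $M$, the inactive rows are independent Gaussian vectors conditioned on $a_i^\top\bar z<1$. Their components orthogonal to $u$ are therefore standard Gaussian and independent of $Au$, exactly as in $A_0+P_\lambda GP_u$. It remains to treat $M$, and for this we regard $\lambda$ as a vector in $R^N$.

Given $I$, the density of $M$ is the Gaussian density multiplied by a function of $\lambda=-M^{-\top}c$ and $\bar z=M^{-1}\mathbf 1$. Choose orthonormal bases of the domain and the range that begin with $c$ and $\mathbf 1/\sqrt N$, respectively. Almost every $M$ can be written uniquely as
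$$M=\begin{pmatrix}t+\beta^\top D\xi&\beta^\top D\\ D\xi&D\end{pmatrix},$$
and Lebesgue measure becomes $(\det D)^2\,dt\,d\beta\,d\xi\,dD$. The first column and first row of $M^{-1}$ are $t^{-1}(1,-\xi)$ and $t^{-1}(1,-\beta)$. Thus fixing $(\lambda,\bar z)$ amounts to fixing $(t,\beta,\xi)$. With these fixed, $M$ is affine in $D$, and $\det M=t\det D$.

It follows that $M=M_0+W$, where $M_0$ consists of the active rows of $A_0$, and $W$ ranges over the space
$$\mathcal W=\{W\colon Wu=0,\ W^\top\lambda=0\}.$$
Since $M_0$ is orthogonal to $\mathcal W$, the law of $W$ is the standard Gaussian law on $\mathcal W$, weighted by $\det(M_0+W)^2$.

Now use orthonormal bases that begin with $u$ and $\lambda/|\lambda|$, and take a Schur complement. The corner entry is nonzero because $\lambda^\top Mu>0$. Thus $\det(M_0+W)$ is a constant multiple of the determinant of a standard Gaussian $(N-1)\times(N-1)$ matrix plus a fixed matrix of rank at most one. After rotations, the latter is zero except possibly for an entry $r$ in position $(1,1)$.

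The square of this determinant has the law of
$$(Z+r\nu_1)^2\prod_{i=2}^{N-1}\chi^2_i,$$
where $\nu$ is a uniform unit vector and all the variables are independent. For the first factor, the second moment is at most three times the squared mean. For $\chi_i^2$ this ratio is $(i+2)/i$. For the whole weight it is therefore at most $N(N+1)/2\le N^2$. The Cauchy–Schwarz inequality gives the result. □

We can now prove the main result of this section.

**Theorem 4.1.** *Consider model* (M2) *under* (5)*, and let $\rho_*$ be as in Lemma 4.1.*

(i) *If $\rho>\rho_*$, then w.h.p. the follower is frozen. Thus the high point is the unique solution of* (BLPP) *for every $f$, and the lower-level MFCQ fails there.*

(ii) *If $\rho<\rho_*$, then w.h.p. the lower-level MFCQ holds at the high point. Moreover, there is $\varepsilon=\varepsilon(\rho,\delta,\vartheta)>0$ such that, for $f=d^\top y$ with deterministic $d\neq0$, w.h.p. the optimal value of* (BLPP) *exceeds that of* (HP) *by at least $\varepsilon$. An infeasible problem is given the value $+\infty$.*

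*Proof.* We condition on $\mathcal D$. After discarding events of vanishing probability, we may assume that the limits in Proposition 4.1(i)–(ii) hold along the chosen sequence of values of $\mathcal D$. Since $u,e$ are orthonormal and independent of $(L,L')$, we may also assume that the Gram matrix of their projections onto either subspace tends to $(1-\rho)$ times the identity.

From $\mathbf 1^\top\lambda=\bar z_1$ and Proposition 4.1 we obtain $|P_uc|\to s$ and $\sqrt N|\lambda|\to s/(\tau v_*)$. Hence
$$A_0=(Au)u^\top+\Big(\frac{\sqrt{1-s^2}}s+o(1)\Big)\omega e^\top,\qquad(Au)_i=\frac1{|\bar z|}\to\tau\quad(i\in I).$$

*Step 1: the auxiliary function.* Replace $A$ by $A_0+P_\lambda GP_u$. For $|\gamma|^2=N$ and $|w|=1$, the function that Proposition 2.1 associates with $\gamma^\top Aw/N$ is
$$\Xi(\gamma,w)=\frac1N\big[\gamma^\top A_0w+|P_uw|\,h^\top P_\lambda\gamma+|P_\lambda\gamma|\,g^\top P_uw\big].$$
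Any min-max of $\Xi$ or $-\Xi$ is a $2/\sqrt N$-Lipschitz function of $(g,h)$. If it exceeds a positive constant w.h.p., Gaussian concentration shows that it is nonpositive with exponentially small probability. By Proposition 2.1 and Lemma 4.2, the corresponding min-max for the true matrix $A$ is then positive w.h.p. It therefore suffices to bound the auxiliary values away from zero.

Put $(w_1,w_2,w_3)=(u^\top w,\,e^\top w,\,g^\top P_uw/\sqrt N)$ and $\langle x,\gamma\rangle=x^\top\gamma/N$. Then
$$\Xi=k_0\sqrt{1-w_1^2}+k_1w_1+k_2w_2+k_3w_3,$$
where, w.h.p. and uniformly in $\gamma$,
$$k_0=\langle h,\gamma\rangle+o(1),\qquad k_1=\langle Au,\gamma\rangle,\qquad k_2=\frac{\sqrt{1-s^2}}s\langle\omega,\gamma\rangle+o(1),\qquad k_3^2=1-\frac{\langle\omega,\gamma\rangle^2}{s^2}.$$
In particular, $k_2^2+k_3^2=1-\langle\omega,\gamma\rangle^2+o(1)$.

The projections of $u$, $e$ and $P_ug/\sqrt N$ onto $L$ are asymptotically orthogonal, with squared norms tending to $1-\rho$. As $w$ ranges over the unit sphere of $L$, the triple $(w_1,w_2,w_3)$ thus fills an ellipsoid that converges to the ball of radius $\sqrt{1-\rho}$. The same is true for $L'$. Division by $\sqrt{1-w_1^2}$, which lies in $[\sqrt\rho,1]$ on this ball, maps the ball onto
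$$\{t\in R^3\colon\rho t_1^2+t_2^2+t_3^2\le1-\rho\}.$$
For either subspace we conclude that, w.h.p. and uniformly in $\gamma$,
$$\min_w\frac{\Xi(\gamma,w)}{\sqrt{1-w_1^2}}=\Delta(\gamma)+o(1),\tag{10}$$
where
$$\Delta(\gamma)=\langle h,\gamma\rangle-\sqrt{(1-\rho)\Sigma(\gamma)},\qquad\Sigma(\gamma)=1-\langle\omega,\gamma\rangle^2+\frac{\langle Au,\gamma\rangle^2}\rho\ge1-s^2 .$$
We shall also use that the empirical law of $(\omega_i,h_i)_{i\in I_1}$ converges in $W_2$, in probability, to the law of $(\Omega,H)$.

*Step 2: the case $\rho>\rho_*$.* Here $\Lambda(\rho)>1-\rho$. By the symmetry of $H$ and by density, there is a bounded Lipschitz function $\Gamma\ge0$ with
$$\vartheta\,\mathrm E\,\Gamma^2=1,\qquad\mathrm E\,H\Gamma>\sqrt{(1-\rho)Q_\rho(\Gamma)}.$$
Let $\gamma_i=\Gamma(\omega_i,h_i)$ on $I_1$ and $\gamma_i=0$ elsewhere, rescaled by a factor $1+o(1)$ so that $|\gamma|^2=N$. Then $\langle h,\gamma\rangle\to\vartheta\,\mathrm E\,H\Gamma$ and $\Sigma(\gamma)\to\vartheta^2Q_\rho(\Gamma)$. So $\Delta(\gamma)$ has a positive limit.

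By (10) and Step 1, w.h.p. $\min_w\max_\gamma\gamma^\top Aw>0$. Here $w$ ranges over the unit sphere of $L$, and $\gamma\ge0$ is supported on $I_1$ with $|\gamma|^2=N$. Every nonzero direction in $L$ therefore violates an active lower-level constraint. This proves (i).

*Step 3: the case $\rho<\rho_*$.* Here $\Lambda(\rho)<1-\rho$. For $\eta>0$, let $\mathcal G_\eta$ be the set of $\gamma\ge0$ with $|\gamma|^2=N$ that are supported on the lower-level rows and have at most $\eta N$ nonzero entries outside $I$.

Given $I$ and $\bar z$, the entries of $Au$ outside $I$ are independent standard normal variables, each conditioned on an event of probability at least $1/2$. By truncation and the law of large numbers, there are constants $r_\eta$, tending to $0$ with $\eta$, such that w.h.p. the restrictions of $Au$ and $h$ to any $\eta N$ indices outside $I$ have norm at most $r_\eta\sqrt N$. We include this property of $Au$ in our assumptions on $\mathcal D$.

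Couple a uniform index $i\in I_1$ with $(\Omega,H)$ so that the mean square distance between $(\omega_i,h_i)$ and $(\Omega,H)$ is $o(1)$. For $\gamma\in\mathcal G_\eta$, put $\Gamma=\mathrm E(\gamma_i\mid\Omega,H)\ge0$. Then, uniformly in $\gamma$,
$$\vartheta\,\mathrm E\,\Gamma^2\le1+o(1),\qquad\langle\omega,\gamma\rangle=\vartheta\,\mathrm E\,\Omega\Gamma+o(1),$$
$$|\langle h,\gamma\rangle-\vartheta\,\mathrm E\,H\Gamma|\le r_\eta+o(1),\qquad|\langle Au,\gamma\rangle-\tau\vartheta\,\mathrm E\,\Gamma|\le r_\eta+o(1).$$
It follows that $\vartheta^2Q_\rho(\Gamma)\le\Sigma(\gamma)+O(r_\eta)+o(1)$. The definition of $\Lambda$ now gives
$$\Delta(\gamma)\le-\big(\sqrt{1-\rho}-\sqrt{\Lambda(\rho)}\big)\sqrt{1-s^2}+O(r_\eta)+o(1).$$
Fix $\eta$ so small that the right side is bounded above by a negative constant. Apply (10) and Step 1 to $\min_{\gamma\in\mathcal G_\eta}\max_w(-\gamma^\top Aw)$, with $w$ in the unit sphere of $L'$. We obtain that w.h.p.
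$$A^\top\gamma\not\perp L'\quad\text{for all }\gamma\in\mathcal G_\eta.\tag{11}$$
In particular, condition (ii) of Lemma 2.1 fails, so the lower-level MFCQ holds at $\bar z$.

It remains to prove the gap. Given $I$ and $\bar z$, the inactive slacks $1-a_i^\top\bar z$ are independent, and their densities are uniformly bounded when $|\bar z|$ is near $1/\tau$. So for some $t>0$, w.h.p. at most $\eta N/2$ of them are smaller than $t$. Also $\|A\|\le C\sqrt N$ w.h.p. for a constant $C$. Choose $\varepsilon_1>0$ with $C^2\varepsilon_1^2/t^2\le\eta/2$. If $|z-\bar z|\le\varepsilon_1$, then at most $\eta N/2$ slacks change by $t$ or more. Hence at most $\eta N$ rows outside $I$ are active at $z$.

Suppose that such a point $z$ is feasible for (BLPP). It has a lower-level multiplier $\gamma\ge0$, supported on its active rows, for which the projection of $A^\top\gamma$ onto $L$ is $-d\neq0$. After rescaling, $\gamma\in\mathcal G_\eta$ and $A^\top\gamma\perp L'$, contrary to (11). Thus w.h.p. (BLPP) has no feasible point within distance $\varepsilon_1$ of $\bar z$. Parts (i) and (iii) of Proposition 4.1 give the asserted gap. □

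We close by comparing the two models. A follower who can move in a direction $w$ with $Bw<0$ changes the leader's objective by $\sum_i\lambda_i|(Bw)_i|$, when $q=0$. In (M1) the optimal basis is as ill-conditioned as a random square matrix, so the multipliers are large, and (4) leaves little room for such a direction. In (M2) the quantity $\sqrt N|\lambda|$ stays bounded, and the leader needs a positive fraction of the variables. For $\vartheta=1$ this fraction tends to zero as $\delta\downarrow2$, which is exactly when the limit of $\sqrt N|\lambda|$ diverges.

Below the exactness thresholds, our statements about the MFCQ concern the high point, which is then not a solution of (BLPP). We have not determined how often the lower-level MFCQ holds at the true solution in that regime, nor whether such instances can typically be solved in polynomial time.

**References**

[1] Adler, I., S. E. Berenguer. 1981. Random linear programs. Technical Report ORC 81-4, Operations Research Center, University of California, Berkeley, CA.

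[2] Adler, I., R. M. Karp, R. Shamir. 1987. A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps. *J. Complexity* **3** 372–387.

[3] Amelunxen, D., M. Lotz, M. B. McCoy, J. A. Tropp. 2014. Living on the edge: Phase transitions in convex programs with random data. *Inform. Inference* **3** 224–294.

[4] Bai, Z. D., B. Q. Miao, G. M. Pan. 2007. On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.* **35** 1532–1572.

[5] Bakhshi, M., J. Ostrowski, K. Tikhomirov. 2024. On the optimal objective value of random linear programs. arXiv:2401.17530.

[6] Bard, J. F. 1998. *Practical Bilevel Optimization: Algorithms and Applications*. Kluwer, Dordrecht, The Netherlands.

[7] Borgwardt, K. H. 1987. *The Simplex Method: A Probabilistic Analysis*. Springer, Berlin, Germany.

[8] Friedlander, M. P., S. Kubal, Y. Plan, M. S. Scott. 2025. Average-case thresholds for exact regularization of linear programs. arXiv:2510.13083.

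[9] Gordon, Y. 1985. Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50** 265–289.

[10] Hansen, P., B. Jaumard, G. Savard. 1992. New branch-and-bound rules for linear bilevel programming. *SIAM J. Sci. Statist. Comput.* **13** 1194–1217.

[11] Jeroslow, R. G. 1985. The polynomial hierarchy and a simple model for competitive analysis. *Math. Programming* **32** 146–164.

[12] Jiang, X., C. He, M. Hong, S. Zhang. 2026. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409.

[13] Jongen, H. Th., V. Shikhman. 2012. Bilevel optimization: On the structure of the feasible set. *Math. Programming* **136** 65–89.

[14] Kabluchko, Z. 2023. Face numbers of high-dimensional Poisson zero cells. *Proc. Amer. Math. Soc.* **151** 401–415.

[15] Rudelson, M., R. Vershynin. 2009. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* **62** 1707–1739.

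[16] Rudelson, M., R. Vershynin. 2016. No-gaps delocalization for general random matrices. *Geom. Funct. Anal.* **26** 1716–1776.

[17] Still, G. 2002. Linear bilevel problems: Genericity results and an efficient method for computing local minima. *Math. Methods Oper. Res.* **55** 383–400.

[18] Stojnic, M. 2024. Exact objectives of random linear programs and mean widths of random polyhedrons. arXiv:2403.03637.

[19] Thrampoulidis, C., S. Oymak, B. Hassibi. 2015. Regularized linear regression: A precise analysis of the estimation error. *Proc. Machine Learning Res.* **40** 1683–1709.

[20] Ye, J. J. 2006. Constraint qualifications and KKT conditions for bilevel programming problems. *Math. Oper. Res.* **31** 811–824.

[21] Ye, J. J., D. L. Zhu. 1995. Optimality conditions for bilevel programming problems. *Optimization* **33** 9–27.

[22] Wendel, J. G. 1962. A problem in geometric probability. *Math. Scand.* **11** 109–111.
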